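# Optimal incomplete stepped wedge designs for any number of periods, with exchangeable or decaying correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

*Background*

Hooper and Girling found the two-period stepped wedge design with the greatest precision for a given number of observed cluster-periods. They conjectured which sequences are needed in longer trials, and predicted qualitatively how a decaying correlation would change the answer.

*Methods*

We optimise over all complete and incomplete sequences with unidirectional cross-over, for any number of periods $T$. The correlation between cluster-period means may be exchangeable, or any mixture of exponentially decaying components.

*Results*

We prove the conjecture for every $T$, and give the optimal allocation and variance in terms of the root of one scalar equation. Under exchangeable correlation $\rho$, the optimal design is a weighted staircase with two extra sequences. It changes form at a single cut-off $\rho_T$ and is unique elsewhere. The cut-off decreases with $T$ from $\sqrt3/2$ to a limit of about $0.728$. Whenever the correlation between adjacent periods is at most $\rho_T$, one design is optimal under all the decay models simultaneously. No larger bound has this property.

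*Conclusions*

If adjacent cluster-period means have correlation at most 0.728, that correlation alone determines the optimal design for a trial of given length, and no cluster needs to be observed more than twice.

***Keywords:*** cluster randomised trial, correlation decay, incomplete design, optimal design, staircase, stepped wedge

## Background

In a stepped wedge trial, clusters may move from the control to the intervention condition but may not move back. Optimal designs are well understood when every cluster is observed in every period and the correlation is exchangeable.[1] When the main expense is data collection, however, the investigator must also decide which cluster-periods to observe.

Several studies have found that observations close to the cross-over are especially informative, as are those in the off-diagonal corners of the design, the "hot-spots".[2–4] This has encouraged the use of staircase designs, which observe each cluster only around its cross-over.[5] Pain and Singh optimised the allocation of clusters within a given staircase, with closed forms for three and four sequences.[6] Such results leave open whether other sequences could do better.

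Hooper and Girling posed the unrestricted problem of minimising the variance of the treatment effect estimator over all sequences, given the number of observed cluster-periods.[7] They solved it for two periods. The solution is a dog-leg design[8] when the correlation is below $\sqrt3/2$, and a complete design when it is above. From numerical searches with three to five periods, they conjectured that the general solution is a staircase, supplemented by two single-observation sequences below some cut-off and by two hot-spot sequences above it. They also argued informally that a decaying correlation should raise the cut-off.

In this article we prove both statements, and determine the allocations, the variance and the exchangeable cut-off. We begin with an example.

### *Motivating example*

Hooper and Girling considered a trial of school breakfasts in which each visit to a school is costly and visits can be made in two academic years. The assumed correlation between the mean outcomes at two visits was 0.404.[7] Suppose that a third year becomes available. How many visits can be saved? Should any school be visited three times? Does the answer depend on the correlation between visits two years apart, about which little may be known?

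## Optimal multi-period designs

### *Statistical model*

Let $T\ge2$. A *sequence* is a vector $\boldsymbol s\in\{0,1,\mathrm X\}^T$ in which no 1 precedes a 0. Here 0 means observed under control, 1 means observed under the intervention, and X means unobserved. Let $|\boldsymbol s|\ge1$ be the number of observed periods. For a cluster following $\boldsymbol s$, the mean outcome in an observed period $t$ is

$$\bar Y_t=\beta_t+\theta s_t+\varepsilon_t,\qquad \mathrm E\,\varepsilon_t=0,\qquad \operatorname{cov}(\varepsilon_t,\varepsilon_{t'})=\sigma^2\gamma_{|t-t'|}.$$

The period effects $\beta_t$ are unrestricted, $\gamma_0=1$, and clusters are independent. We write $\rho=\gamma_1$ and assume $0<\rho<1$.

The correlation is *exchangeable* if $\gamma_g=\rho$ for all $g\ge1$. More generally we allow

$$\gamma_g=\int_{[0,1]}\phi^{g}\,d\mu(\phi)\qquad(g\ge0),\tag{1}$$

where $\mu$ is any probability measure and $0^0=1$. This class contains the exchangeable model, the discrete-time decay model $\gamma_g=A\phi^g$ ($g\ge1$),[9] and models with both persistent and decaying cluster or participant effects.

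### *The multi-period optimisation problem*

A *design* allocates $n_{\boldsymbol s}\ge0$ clusters to each sequence, subject to

$$\sum_{\boldsymbol s}n_{\boldsymbol s}|\boldsymbol s|=N.$$

As in the two-period problem,[7] the allocations may be real numbers. A design is *optimal* if it minimises the variance of the best linear unbiased estimator $\hat\theta$.

There are $(T+2)2^{T-1}-1$ sequences. Table 1 names those that will be needed.

**Table 1.** *Sequences that appear in the solution.*

| Name | Sequences | Clusters per sequence |
|---|---|---|
| Step $t$, for $1\le t<T$ | 0 in period $t$, 1 in period $t+1$, X elsewhere | $n_t$ |
| End sequences | $(1,\mathrm X,\dots,\mathrm X)$ and $(\mathrm X,\dots,\mathrm X,0)$ | $n_{\rm end}$ |
| Hot-spot sequences | $(1,\mathrm X,\dots,\mathrm X,1)$ and $(0,\mathrm X,\dots,\mathrm X,0)$ | $n_{\rm hot}$ |

### *Solution for exchangeable correlation*

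For $0<B<1$, put

$$L=E(B):=\max\left\{(1+B)^2,\ \frac{B^2}{1-\rho}+\frac1{1+\rho}\right\},\tag{2}$$

and consider the recursion

$$b_1=-B,\qquad b_{t+1}=1+\rho(1+b_t)-\sqrt{(1-\rho^2)\{2L-(1+b_t)^2\}}.\tag{3}$$

We show in the Appendix that exactly one $B\in(0,1)$ gives $b_1<\dots<b_T=B$. It is the root of a monotone function, so it can be found by bisection. With this $B$, define

$$u_t=(1+b_t)+\rho(1-b_{t+1}),\qquad v_t=(1-b_{t+1})+\rho(1+b_t).$$

**Theorem 1.** *Under exchangeable correlation, the minimum variance over all designs is*

$$\operatorname{var}\hat\theta=\frac{4\sigma^2}{NL}.\tag{4}$$

*There is a cut-off $\rho_T\in(0,1)$ such that the following design, scaled to $N$ cluster-periods, attains this minimum. The steps have allocations satisfying*

$$n_{t+1}/n_t=v_t/u_{t+1}\qquad(1\le t\le T-2),\tag{5}$$

*and exactly two other sequences are used:*

1. *For $\rho\le\rho_T$, the end sequences, with* $\displaystyle n_{\rm end}=\frac{n_1u_1}{(1-\rho^2)(1+B)}$.

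2. *For $\rho\ge\rho_T$, the hot-spot sequences, with* $\displaystyle n_{\rm hot}=\frac{n_1u_1}{2B(1+\rho)}$.

*The optimal design is unique if $\rho\ne\rho_T$. The cut-off is the unique $\rho$ at which $B$ equals*

$$B^*=\frac1\rho\left(1-\rho+\sqrt{\frac{1-\rho}{1+\rho}}\right).\tag{6}$$

*It decreases strictly with $T$, and its limit $\rho_\infty\approx0.7282$ is the root of $(1-\rho)(1+B^*)^2=1$.*

**Table 2.** *The cut-off, to three decimal places.*

| $T$ | 2 | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|---|
| $\rho_T$ | 0.866 | 0.815 | 0.790 | 0.776 | 0.728 |

For $T=2$ we obtain $1+B=2/(1+\sqrt{1-\rho})$ in case 1 and $B=\rho/(1+\rho)$ in case 2. These values recover the allocations and variances of Hooper and Girling.

For $T=3$ we have $(b_1,b_2,b_3)=(-B,0,B)$. In case 1, $B$ solves the quadratic

$$1+2\rho(1-B)+(1-B)^2=2(1-\rho^2)(1+B)^2,\tag{7}$$

and in case 2, $B=2\rho/(1+2\rho)$.

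### *Solution for decaying correlation*

The variance of the design in case 1 involves only the correlation between adjacent periods. The variances of competing designs can depend on every lag. Nevertheless, decay never allows a competitor to do better.

**Theorem 2.** *Let the correlation have the form (1), with $\gamma_1=\rho\le\rho_T$.*

*(a) The design in case 1 of Theorem 1 is optimal among all designs, and its variance is (4). It is the only optimal design unless $\gamma_{T-1}=\rho=\rho_T$.*

*(b) If $\gamma_{T-1}<\rho=\rho_T$, the optimal design continues to use only the steps and end sequences for all correlations sufficiently close to $(\gamma_1,\dots,\gamma_{T-1})$, including those with lag-one correlation above $\rho_T$.*

The bound $\rho_T$ in part (a) is sharp, because the class (1) contains the exchangeable model. Both theorems are proved in the Appendix.

## Discussion

### *Optimal multi-period designs*

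Under exchangeable correlation, an optimal design never observes a cluster three times. Each step compares control with intervention within clusters, at the price of confounding with a change in period effect. Neighbouring steps cancel one another's period effects, which is the meaning of (5). The two extra sequences cancel what remains in the first and last periods, and the cut-off determines the cheaper way of doing so.

As $T$ grows, the minimum variance tends to $4\sigma^2(1-\rho)/N$ (see the Appendix). This is the variance of a balanced two-period cross-over trial with $N$ cluster-periods. In a long trial, therefore, the inability to withdraw the intervention costs almost nothing by this criterion.

### *A simple design choice*

Below the cut-off, an investigator need not choose between exchangeable and decaying correlation when allocating clusters. In the discrete-time decay model we have $\rho\le\phi$. A cluster autocorrelation $\phi\le0.728$ therefore guarantees that case 1 applies, whatever the cluster-period size, within-period intra-cluster correlation and number of periods.

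### *Motivating example*

With $\rho=0.404$ and three years, (7) gives $B=0.181$. Schools should be allocated to $(1,\mathrm X,\mathrm X)$, $(0,1,\mathrm X)$, $(\mathrm X,0,1)$ and $(\mathrm X,\mathrm X,0)$ in the ratios $1.24:1:1:1.24$, or roughly $5:4:4:5$.

The variance is $2.869\,\sigma^2/N$, compared with $3.140\,\sigma^2/N$ for the best two-year design, so 8.6% fewer visits are needed. By Theorem 2, this answer holds for every two-year correlation consistent with (1).

### *Further reflections*

We have not determined the optimal design under decaying correlation when $\rho>\rho_T$, apart from the neighbourhoods covered by Theorem 2(b). Our results also retain the assumptions of the two-period problem: a constant treatment effect, equal cluster-period sizes, real-valued allocations and no separate cost for recruiting a cluster. A substantial recruitment cost could favour longer sequences.

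## Appendix: Proofs

### *A1. A criterion for optimality*

Let $R_{\boldsymbol s}$ be the correlation matrix of the periods observed in $\boldsymbol s$. It is positive definite under (1), because $\mu$ gives positive mass to $[0,1)$. For $b\in\mathbb R^T$, define the *residuals* of $\boldsymbol s$ in its observed periods, and their quadratic form, by

$$r_t=b_t+1-2s_t,\qquad Q_{\boldsymbol s}=r^\top R_{\boldsymbol s}^{-1}r.$$

In generalised least squares, the information about $\theta$ is the residual sum of squares from regressing the treatment indicator on the period indicators. Writing the regression coefficients as $(1+b_t)/2$ gives

$$\frac{4\sigma^2}{\operatorname{var}\hat\theta}=\min_b\sum_{\boldsymbol s}n_{\boldsymbol s}Q_{\boldsymbol s},\tag{8}$$

where the variance is infinite if $\theta$ is not estimable.

The next lemma is a standard form of Elfving's criterion.[10–12] Pain and Singh use a version restricted to staircases.[6]

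**Lemma 1.** *Suppose that $b$ and $L>0$ satisfy $Q_{\boldsymbol s}\le L|\boldsymbol s|$ for every sequence, and call a sequence* tight *if equality holds. Then every design has $\operatorname{var}\hat\theta\ge4\sigma^2/(NL)$. Equality holds if and only if the design uses only tight sequences and*

$$\sum_{\boldsymbol s:\,s_t\ne\mathrm X}n_{\boldsymbol s}\,(R_{\boldsymbol s}^{-1}r)_t=0\qquad(t=1,\dots,T).\tag{9}$$

*Proof.* The minimum in (8) is at most the value at $b$, which is at most $NL$. The first inequality is an equality exactly when the gradient of the convex quadratic vanishes at $b$, which is (9). The second is an equality exactly when all sequences used are tight. ∎

### *A2. The recursion and the allocations*

**Existence and uniqueness of $B$.** For $z\ge-1$ and $L\ge1$, let

$$f(z)=1+\rho(1+z)-\sqrt{(1-\rho^2)\max\{2L-(1+z)^2,\,0\}}.$$

This function is continuous, strictly increasing in $z$, nondecreasing in $\rho$ and nonincreasing in $L$. The value $f(0)$ is positive, zero or negative according as $L$ is below, equal to or above $1/(1-\rho)$. If $L\le1/(1-\rho)$, then $f(-1)>-1$, so $f$ maps $[-1,\infty)$ into itself.

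The function $E$ is strictly increasing, with $E(0)=1$ and $E(1)>1/(1-\rho)$. Define $B_0\in(0,1)$ by $E(B_0)=1/(1-\rho)$. There is no solution with $B\ge B_0$, because then $f(0)\le0$ and the $b_t$ remain negative.

For $B\in[0,B_0]$, take $L=E(B)$ and put

$$G(B)=f^{T-1}(-B)-B,$$

where the power denotes iteration. Then $G$ is continuous and strictly decreasing, with $G(0)>0>G(B_0)$. It therefore has a unique root.

At the root, the iterates of the strictly increasing map $f$ run from $-B$ to $B$, so they are strictly increasing. They satisfy $(1+b_t)^2\le L$, so the truncation in $f$ is inactive and (3) holds. From now on $B$, $b$ and $L$ take these values.

**Symmetry.** Define

$$F(x,y)=\frac{x^2-2\rho xy+y^2}{2(1-\rho^2)}=\frac{(x-y)^2}{4(1-\rho)}+\frac{(x+y)^2}{4(1+\rho)}.$$

For $z,z'\in[-1,1]$, the equation $F(1+z,z'-1)=L$ forces $z'=f(z)$, since the other root of this quadratic in $z'$ is at least $1+\rho(1+z)$. Conversely, (3) gives

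$$F(1+b_t,\ b_{t+1}-1)=L\qquad(1\le t<T).\tag{10}$$

Thus every step has $Q_{\boldsymbol s}=2L$. The vector $(-b_T,\dots,-b_1)$ also starts at $-B$ and satisfies (10). Hence

$$b_{T+1-t}=-b_t,\qquad u_{T-t}=v_t>0.$$

**Solving (9).** The vectors $(1-\rho^2)R_{\boldsymbol s}^{-1}r$ are as follows.

- Step $t$ gives $(u_t,-v_t)$.
- The end sequences give $-(1-\rho^2)(1+B)$ in period 1 and $(1-\rho^2)(1+B)$ in period $T$.
- Under exchangeability, the control and intervention hot-spot sequences give $(p,p')$ and $(-p',-p)$, where $p'-p=2B(1+\rho)$ and $p'+p=2(1-\rho)$.

Consider designs using only the steps and one of the two extra pairs. For $1<t<T$, equations (9) are precisely (5). Since $v_t=u_{T-t}$, they imply $n_{T-1}=n_1$ and $n_{T-1}v_{T-1}=n_1u_1$.

With the end sequences, the equations for periods 1 and $T$ force both extra allocations to equal $n_{\rm end}$. With the hot-spot sequences, adding these two equations shows that the extra allocations are equal, and either equation then gives $n_{\rm hot}$. In each case, therefore, (9) has exactly one solution with $N$ cluster-periods, namely the positive allocation in Theorem 1.

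### *A3. The cut-off*

The second expression in (2) minus the first is

$$\frac{\rho B^2}{1-\rho}-2B-\frac{\rho}{1+\rho}.$$

For $B>0$ this has the sign of $B-B^*$. Both $B^*$ and $(1-\rho)(1+B^*)^2$ decrease strictly from $\infty$ to 0 as $\rho$ runs over $(0,1)$. In particular, $\rho_\infty$ is well defined.

If $\rho\le\rho_\infty$, then $E(B^*)\ge1/(1-\rho)$, so $B<B_0\le B^*$.

If $\rho\ge\rho_\infty$, then $B^*\le B_0$, and $B-B^*$ has the sign of $g_T(\rho):=G(B^*)$. As $\rho$ increases, the starting value $-B^*$ increases and $E(B^*)=(1+B^*)^2$ decreases. The monotonicity properties of $f$ show that the continuous function $g_T$ is strictly increasing. It is negative at $\rho_\infty$. It is positive near 1, where $B^*\to0$ and $f(-B^*)\to2$.

So $g_T$ has a unique root $\rho_T>\rho_\infty$. The first expression in (2) is strictly the larger for $\rho<\rho_T$, and the second is strictly the larger for $\rho>\rho_T$.

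At $\rho_T$ the iterates are strictly increasing, so $g_{T+1}(\rho_T)>0$ and $\rho_{T+1}<\rho_T$.

Finally, some increment $b_{t+1}-b_t$ is less than $2/(T-1)$. By (10),

$$\left(1-\frac1{T-1}\right)^2<(1-\rho)L<1.$$

For fixed $\rho$, it follows that $L\to1/(1-\rho)$ and $B\to B_0$ as $T\to\infty$. If $\rho>\rho_\infty$, then $B_0>B^*$, so $\rho>\rho_T$ for large $T$. Hence $\rho_T\to\rho_\infty$.

### *A4. Proof of Theorem 1*

It remains to bound $Q_{\boldsymbol s}$ for every sequence. Call an interval $[y,x]$ *admissible* if $x^2$, $y^2$ and $F(x,y)$ are all at most $L$. The following lemma shows that these conditions, which concern one or two observations, control any number of observations.

**Lemma 2.** *Let $R$ be the $K\times K$ exchangeable correlation matrix with parameter $\rho$. If $[y,x]$ is admissible and $r\in[y,x]^K$, then $r^\top R^{-1}r\le KL$. The inequality is strict if some coordinate lies in $(y,x)$.*

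*Proof.* The form $Q=r^\top R^{-1}r$ is strictly convex, so it suffices to prove $Q\le KL$ when every coordinate is $x$ or $y$. Interchanging these labels if necessary, suppose that $x$ occurs $d\ge0$ more times than $y$. Put

$$c=\frac{x+y}2,\qquad h=\frac{x-y}2,\qquad D=1+(K-1)\rho.$$

Splitting $r$ into its mean and its deviations from the mean gives

$$Q=\frac{(K-d^2/K)h^2}{1-\rho}+\frac{K(c+dh/K)^2}{D}.$$

We also have

$$F(x,y)=\frac{h^2}{1-\rho}+\frac{c^2}{1+\rho},\qquad x^2-F(x,y)=2ch+\frac{\rho c^2}{1+\rho}-\frac{\rho h^2}{1-\rho}.$$

Eliminating the term in $ch$ yields the identity

$$Q=\left(K-\frac dD\right)F(x,y)+\frac dD\,x^2-\frac\rho D\left[\frac{\{K(K-2)+d\}c^2}{1+\rho}+\frac{d(d-1)h^2}{1-\rho}\right].$$

The square bracket is nonnegative, because $d$ is a nonnegative integer and $d=1$ when $K=1$. Since $0\le d/D\le K$, the first two terms sum to at most $KL$. ∎

Control residuals $1+b_t$ are positive and strictly increasing in $t$. Intervention residuals $b_t-1$ are negative and strictly increasing in $t$. In particular, the residuals of any one sequence are distinct.

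They also lie in an admissible interval:

- If the sequence contains only 0s, use $[1-B,1+B]$, which is admissible by (2). If it contains only 1s, use the negative of this interval.
- If it contains both, and its last 0 is in period $t$, use $[b_{t+1}-1,\,1+b_t]$, which is admissible by (2) and (10).

Lemma 2 now gives $Q_{\boldsymbol s}\le L|\boldsymbol s|$ for every sequence.

A sequence with three or more observations has a residual in the interior of its interval, so it is not tight. The same is true of every two-observation sequence other than the steps and hot-spot sequences. A one-observation sequence can be tight only if its residual is $\pm(1+B)$, which makes it an end sequence.

By A3, the end sequences are tight exactly when $\rho\le\rho_T$, and the hot-spot sequences exactly when $\rho\ge\rho_T$. Lemma 1 and A2 give optimality, the variance and uniqueness. ∎

### *A5. Prediction under decaying correlation*

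Under (1), the $\gamma_g$ are positive and nonincreasing. The Cauchy–Schwarz inequality gives $\gamma_g^2\le\gamma_{g-1}\gamma_{g+1}$. Consequently,

$$\gamma_{n+g}/\gamma_n\ \text{ is nondecreasing in } n\ge0\text{ and lies in }[\gamma_g,1].\tag{11}$$

We need one further property. It is an instance of the classical interpretation of prediction weights as hitting probabilities,[13,14] and we include a proof for completeness.

**Lemma 3.** *Assume (1). Let $S$ be a finite set of periods and $t\notin S$. The coefficients $w_j$ in the best linear predictor $\sum_{j\in S}w_j\varepsilon_j$ of $\varepsilon_t$ are nonnegative and sum to at most 1.*

*Proof.* The coefficients are continuous in the correlations. By approximation, we may therefore assume that $\mu$ has finite support in $[0,1)$, with an atom in $(0,1)$. With $z=2-2\cos\omega$, the spectral density is

$$\sum_{g\in\mathbb Z}\gamma_{|g|}e^{\mathrm ig\omega}=\int\frac{1-\phi^2}{(1-\phi)^2+\phi z}\,d\mu(\phi)=c_0+\sum_l\frac{c_l}{z+p_l}=:H(z),$$

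where $c_0\ge0$, $c_l>0$, and the $p_l>0$ are distinct.

As a function of real $z$, $H$ has negative derivative away from its poles. It has one zero between each pair of consecutive poles, and one further zero to the left of them all if $c_0>0$. By counting degrees, these are all its zeros. Hence

$$\frac1{H(z)}=a_0+a_1z-\sum_l\frac{e_l}{z+z_l},\qquad a_1\ge0,\quad e_l,z_l>0.$$

Each $1/(z+z_l)$ is a positive multiple of the spectral density of $\phi^{|g|}$ for some $\phi\in(0,1)$. The Fourier coefficients of $1/H$ at nonzero lags are therefore nonpositive, and we can write

$$1/H=C\Big(1-\sum_{g\ne0}\pi_ge^{\mathrm ig\omega}\Big),\qquad C>0,\quad\pi_g\ge0.$$

Setting $\omega=0$ shows that $\sum\pi_g<1$.

Consider a random walk that makes a jump $g$ with probability $\pi_g$ and is killed with the remaining probability. Expanding $H$ as a geometric series shows that $C\gamma_{|t-k|}$ is the expected number of visits to $k$ starting from $t$. Let $w_j$ be the probability that the walk from $t$ first enters $S$ at $j$. The Markov property gives

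$$\gamma_{|t-k|}=\sum_{j\in S}w_j\gamma_{|j-k|}\qquad(k\in S).$$

These are the normal equations for the predictor, so its coefficients are probabilities of disjoint events. ∎

### *A6. Proof of Theorem 2*

Use the same $b$ as before. Since $\rho\le\rho_T$, we have $L=(1+B)^2$. Divide all residuals by $1+B$, so that the required inequality becomes $Q_{\boldsymbol s}\le|\boldsymbol s|$.

Put $\eta=(1-B)/(1+B)$. Control residuals now lie in $[\eta,1]$ and intervention residuals in $[-1,-\eta]$. A sequence has at most one residual of absolute value 1, since it cannot have both $s_1=1$ and $s_T=0$.

By (2), $F(1,\eta)\le1$, which gives $\rho-\eta\le\sqrt{1-\rho^2}$. Hence

$$\gamma-\sqrt{1-\gamma^2}\le\eta\qquad(0\le\gamma\le\rho).\tag{12}$$

We shall also use the formula

$$r^\top R^{-1}r=\max_\alpha\,(2\alpha^\top r-\alpha^\top R\alpha),\tag{13}$$

which shows that the left side is convex in $R$.

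**One or two observations.** Nothing changes for one observation. For two observations with correlation $\gamma\le\rho$, the correlation matrix is a convex combination of the exchangeable matrix, with weight $\gamma/\rho$, and the identity. Since $\sum r_t^2<2$, convexity and A4 give $Q_{\boldsymbol s}\le2$. Equality holds only for the steps, and for the hot-spot sequences when $\gamma_{T-1}=\rho=\rho_T$.

**Three or more observations.** We claim that $Q_{\boldsymbol s}<|\boldsymbol s|$. Suppose not, and take a counterexample with as few observations as possible. Write $S$ for its set of observed periods, $R=R_{\boldsymbol s}$, $Q=Q_{\boldsymbol s}$ and $\alpha=R^{-1}r$.

Deleting a nonempty proper subset $U$ of $S$ leaves a valid sequence, whose quadratic form is at most $|S|-|U|$. By block matrix inversion, the deletion reduces the quadratic form by $\alpha_U^\top\Gamma_U\alpha_U$. Here $\sigma^2\Gamma_U$ is the covariance matrix of the errors in linearly predicting $\varepsilon_U$ from $\varepsilon_{S\setminus U}$. Thus

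$$\alpha_U^\top\Gamma_U\alpha_U\ge|U|.\tag{14}$$

In particular, no $\alpha_k$ is zero. We first restrict the possible signs of $\alpha$, and then exclude each remaining pattern.

*(i) The possible sign patterns.* Let $x$ and $y$ be the largest and smallest residuals. Put $M=(x+y)/2$ and $q=\sqrt{1-\rho}$. The residuals lie in an admissible interval, so $x-y\le2q$.

Fix $k\in S$. Let $w_j$ be the coefficients for predicting $\varepsilon_k$ from the other periods in $S$. By Lemma 3 they are nonnegative, with sum $W\le1$. We have

$$\Gamma_k=1-\sum_jw_j\gamma_{|j-k|}\ge1-\rho W,\qquad \Gamma_k\alpha_k=r_k-\sum_jw_jr_j.$$

By (14) and concavity of the square root,

$$\Big|r_k-\sum_jw_jr_j\Big|\ge\sqrt{\Gamma_k}\ge(1-W)+Wq.$$

If $\alpha_k>0$, this gives $r_k\ge(1-W)+W(y+q)\ge M$. If $\alpha_k<0$, it gives $r_k\le-(1-W)+W(x-q)\le M$.

In a sequence with only one treatment condition, the residuals increase strictly with time, so $\alpha$ changes sign at most once.

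In a sequence with both conditions, we may assume $M\ge0$. This is because reversing time and swapping the conditions negates the residuals and preserves $Q$. All intervention periods then have $\alpha_k<0$, and among the control periods any negative $\alpha_k$ precede the positive ones.

So either $\alpha$ changes sign at most once, or it has three runs, with signs $-,+,-$, of which the first two consist of control periods.

*(ii) At most one sign change.* If all signs agree, then $\alpha^\top R\alpha\ge\alpha^\top\alpha$. By (13), $Q\le\sum r_k^2<|S|$, a contradiction.

Otherwise, let the sign change occur between consecutive elements $i<j$ of $S$. Define

$$\lambda_k=\gamma_{j-k}\quad(k\le i),\qquad\lambda_k=\gamma_{k-i}\quad(k\ge j),$$

so that $0<\lambda_k\le\rho$. Let $R'$ have unit diagonal and off-diagonal entries $\min(\lambda_k,\lambda_l)$.

Since the correlations are nonincreasing, $R'_{kl}\le R_{kl}$ when $k$ and $l$ are in the same run, and $R'_{kl}\ge R_{kl}$ when they are in different runs. It follows that $\alpha^\top R\alpha\ge\alpha^\top R'\alpha$.

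For $0<z<\rho$, let $R^{(z)}$ be the correlation matrix that is exchangeable with parameter $\rho$ on $\{k:\lambda_k>z\}$ and has all other off-diagonal entries zero. Then $R'=\rho^{-1}\int_0^\rho R^{(z)}dz$. By (13),

$$Q=2\alpha^\top r-\alpha^\top R\alpha\le2\alpha^\top r-\alpha^\top R'\alpha\le\frac1\rho\int_0^\rho r^\top(R^{(z)})^{-1}r\,dz.$$

Lemma 2, together with $r_k^2\le1$, bounds the integrand by $|S|$. The bound is strict for $z<\min_k\lambda_k$, because the exchangeable block is then all of $S$ and contains at least three distinct residuals. Hence $Q<|S|$, again a contradiction.

*(iii) Three runs.* Let $i$ be the last period of the first run, $j$ the first period of the second, and $l$ the first period of the third. Put

$$\gamma=\gamma_{j-i},\qquad\tau=\sqrt{1-\gamma^2},\qquad a=-\alpha_i>0,\qquad a'=\alpha_j>0.$$

Using fewer predictors cannot reduce a prediction error covariance. So $\Gamma_i,\Gamma_j\le\tau^2$, and $\Gamma_{\{i,j\}}$ is dominated by the correlation matrix of periods $i$ and $j$. Therefore (14) gives

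$$a\ge1/\tau,\qquad a'\ge1/\tau,\qquad a^2+a'^2-2\gamma aa'\ge2.\tag{15}$$

These inequalities imply

$$a+a'\ge1+(1+\gamma)/\tau.\tag{16}$$

Indeed, if (16) failed, $(a,a')$ would be a convex combination of

$$(1/\tau,\,1/\tau),\qquad(1/\tau,\,1+\gamma/\tau),\qquad(1+\gamma/\tau,\,1/\tau),$$

with positive weight on the first point. The convex form in (15) takes the values $2/(1+\gamma)$, $2$ and $2$ at these points, so it would be less than 2 at $(a,a')$.

Now put $\lambda=\gamma_{l-i}/\gamma_{l-j}$, which lies in $[\gamma,1]$ by (11). Since $r=R\alpha$,

$$\lambda r_j-r_i=\sum_{k\in S}\big(\lambda\gamma_{|k-j|}-\gamma_{|k-i|}\big)\alpha_k.$$

Every term with $k\notin\{i,j\}$ is nonnegative:

- For $k<i$, the bracket is nonpositive by monotonicity, and $\alpha_k<0$.
- For $j<k<l$, the bracket is nonnegative by (11), and $\alpha_k>0$.
- For $k\ge l$, the bracket is nonpositive by (11), and $\alpha_k<0$.

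Consequently,

$$\lambda r_j-r_i\ge(1-\lambda\gamma)a+(\lambda-\gamma)a'\ge\lambda-\gamma+\tau.\tag{17}$$

For the second inequality, both sides are affine in $\lambda$, so it suffices to check the endpoints of $[\gamma,1]$. At $\lambda=\gamma$ it follows from $a\ge1/\tau$. At $\lambda=1$ it is (16) multiplied by $1-\gamma$.

On the other hand, $i$ and $j$ are control periods and $j<T$, so $r_i\ge\eta$ and $r_j<1$. By (12),

$$\lambda r_j-r_i<\lambda-\eta\le\lambda-\gamma+\tau.$$

This contradicts (17) and proves the claim.

**Part (a).** We have shown that Lemma 1 applies. Unless $\gamma_{T-1}=\rho=\rho_T$, the only tight sequences are the steps and end sequences. Their correlation matrices are the same as under exchangeability, so A2 supplies the unique solution of (9) on these sequences.

**Part (b).** For $\rho$ near $\rho_T$, repeat A2 with $(1+B)^2$ in place of $E(B)$. At $\rho_T$ the root is unchanged, and satisfies $0<B<1$ and $L<1/(1-\rho)$. Near this root, $G$ is jointly continuous in $(B,\rho)$ and strictly decreasing in $B$. The root therefore persists and varies continuously with $\rho$.

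By construction, the steps and end sequences remain tight, and the allocation of case 1 satisfies (9). Each of the finitely many other sequences has $Q_{\boldsymbol s}<L|\boldsymbol s|$ at the given correlations, and hence at all nearby correlations. Lemma 1 completes the proof. ∎
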